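# The Order of Histograms Needed for Optimal Sequence Reconstruction over Sticky Insertion/Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky insertions and deletions change the run lengths of a stored word, and they arise in racetrack memories and DNA-based storage. For the channel with at most $t$ sticky insertions and $s$ sticky deletions, Pham, Chee, Cai and Vu determined the minimum number of distinct outputs needed for reconstruction. Their decoder uses only the histogram of the observed lengths of each run. We determine how far this method extends to block codes of minimum distance $d\le t+s$, where $t,s\ge1$.

We ask for the least $k$ such that joint histograms of $k$ runs achieve the minimum number of outputs for distance $d$. When the number of runs is sufficiently large, this order is $\Theta(\min\{d,t,s,\sqrt{t+s-d+1}\})$. With $m=\min\{d,t,s\}$, it is exactly $2m-1$ if in addition $t+s-d+1\ge32m^4$. For fixed $d$ and for $t,s$ proportional to the number of runs, every order below $2d-1$ loses a constant factor in the number of outputs. We also show that the loss never exceeds a factor $e$.

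## I. Introduction

A sticky error lengthens or shortens a run of a word without removing the run. Such errors model some of the shift faults of racetrack memories [1] and the homopolymer errors of nanopore sequencers [2]. Both technologies provide several noisy copies of a word, which leads to Levenshtein's sequence reconstruction problem [3]. There, a codeword must be recovered from distinct erroneous outputs. The number of outputs required is one more than the largest intersection of two error balls.

For sticky insertions alone, reconstruction codes were studied by Yehezkeally and Schwartz [4]. Pham, Chee, Cai and Vu [5] allowed both kinds of sticky errors and found the exact number of outputs for uncoded words. Their decoder counts how often each run is seen with each length, and it uses nothing else. In particular, it does not need to know which run lengths came from the same output.

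Decoders based on counts are also known for substitutions. Majority voting is optimal for uncoded words [3]. For codes, Abu-Sini and Yaakobi [6] use a threshold vote and then check candidates against the outputs themselves. Recently, Papadopoulou et al. [7] showed that majority voting can be suboptimal when the number of substitutions is fixed. These works analyse particular decoders. We are not aware of an earlier lower bound on the order of the statistics that an optimal decoder must use.

In this work, the word belongs to a block code of minimum distance $d$, and the decoder receives the joint histogram of every set of $k$ runs. We show that order $2d-1$ always achieves the minimum number of outputs for distance $d$. We then construct sets of outputs that defeat order $2d-2$ when $t$, $s$ and the number of runs are large enough. In that range, single-run histograms are optimal only for $d=1$, the uncoded case treated in [5]. For all $t,s\ge1$ and $d\le t+s$, and sufficiently many runs, we determine the required order up to an absolute constant factor. Finally, we give a single-run algorithm that needs at most $e$ times the minimum number of outputs for every block code.

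Our proofs adapt tools from the polynomial approximation of Boolean functions. These are symmetrization [8], the degree bounds of Nisan and Szegedy [9] and Paturi [10], and the duality with bounded indistinguishability [11]. Chebyshev polynomials give a similar square-root bound for reconstruction from subsequences [12]. The factor $e$ is a discrete form of Grünbaum's inequality [13], which we derive from results of Brändén and Huh [14].

## II. Preliminaries

Let $\mathbb Z_+$ be the set of positive integers, $[a:b]=\{a,\dots,b\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Throughout, $r\ge2$, $t,s\ge1$, $1\le d\le t+s$, and
$$m=\min\{d,t,s\},\qquad L=t+s-d+1 .$$

Every output reveals the symbols of the runs of the transmitted word. We therefore identify a word with $r$ runs with its vector of run lengths $u\in\mathbb Z_+^r$. Put
$$P_u(y)=\sum_{j=1}^r(y_j-u_j)^+,\qquad Q_u(y)=\sum_{j=1}^r(u_j-y_j)^+ .$$
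The error ball of the $(t,s)$-sticky-insdel channel is
$$\mathcal A(u)=\{y\in\mathbb Z_+^r: P_u(y)\le t,\ Q_u(y)\le s\}.$$
Let $E=\{w\in\mathbb Z^r:\sum w_j^+\le t,\ \sum w_j^-\le s\}$ and $A_{t,s}(r)=|E|$. Then $\mathcal A(u)\subseteq u+E$, with equality when all entries of $u$ exceed $s$.

A *code* is a set of at least two vectors in $\mathbb Z_+^r$ with the same length $n=\sum_j u_j$. All pairs $u,v$ below are distinct and have equal length. Their distance is $d(u,v)=\frac12\|u-v\|_1$, and
$$\Delta_{u,v}:=P_u-P_v=Q_u-Q_v,\qquad |\Delta_{u,v}|\le d(u,v). \tag{1}$$

For finite sets $Y,Y'$ of vectors, write $Y\sim_kY'$ if their restrictions to any set of at most $k$ coordinates are equal as multisets. We say that they have the same *histograms of order $k$*. This implies $|Y|=|Y'|$. Define
$$N(u,v)=1+|\mathcal A(u)\cap\mathcal A(v)|,$$
$$H_k(u,v)=1+\max\{|Y|: Y\subseteq\mathcal A(u),\ Y'\subseteq\mathcal A(v),\ Y\sim_kY'\}.$$

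Let $N(\mathcal C)$ and $H_k(\mathcal C)$ be the maxima over pairs in a code $\mathcal C$. Then $N(\mathcal C)$ is the least $M$ such that any $M$ or more distinct outputs determine the codeword. The number $H_k(\mathcal C)$ is the same threshold for a decoder that sees only histograms of order $k$.

Let $N_{t,s}(r,d)$ and $H^{(k)}_{t,s}(r,d)$ be the maxima over all pairs with $r$ runs and distance at least $d$. Clearly $H_1\ge H_2\ge\dots\ge H_r=N$. We study
$$\kappa_{t,s}(r,d)=\min\{k\ge1: H^{(k)}_{t,s}(r,d)=N_{t,s}(r,d)\}.$$

For example, let $t=s=2$, $u=11221$ and $v=22111$, and let $X=\mathcal A(u)\cap\mathcal A(v)$. The sets
$$G^+=\{22111,\ 21222,\ 12222\}\subseteq\mathcal A(u),\qquad G^-=\{11221,\ 22212,\ 22122\}\subseteq\mathcal A(v)$$
satisfy $G^+\sim_1G^-$, and only the first vector of each lies in $X$. Hence $(X\setminus G^-)\cup G^+\sim_1(X\setminus G^+)\cup G^-$, and both sets have size $|X|+1$. So $H_1(u,v)>N(u,v)$. Our lower bound builds exchanges of this kind for higher orders.

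## III. Maximum Intersection of Sticky Insdel Balls

In this section, we relate $H_k$ to intersections of balls and identify a pair whose intersection is largest.

A real function on $\mathbb Z^r$ has *order $k$* if it is a sum of functions that each depend on at most $k$ coordinates. A polynomial of degree at most $k$ in $P_u,Q_u,P_v,Q_v$ has order $k$. A function $R$ *separates* a pair of sets $(U,V)$ if
$$R\le-1\text{ on }U\setminus V,\qquad |R|\le1\text{ on }U\cap V,\qquad R\ge1\text{ on }V\setminus U .$$
For finite sets, this gives
$$\sum_{U}(1+R)^++\sum_{V}(1-R)^+=2|U\cap V|. \tag{2}$$

**Lemma 1.** *If $R$ has order $k$, then*
$$2\,(H_k(u,v)-1)\le\sum_{\mathcal A(u)}(1+R)^++\sum_{\mathcal A(v)}(1-R)^+ .$$
*If $R$ also separates $(\mathcal A(u),\mathcal A(v))$, then $H_k(u,v)=N(u,v)$.*

*Proof.* If $Y\sim_kY'$, then $\sum_YR=\sum_{Y'}R$. Hence $2|Y|=\sum_Y(1+R)+\sum_{Y'}(1-R)$, which gives the inequality. The second statement follows from (2). ∎

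Let $S_a$ be the polynomial of degree at most $2a$ that agrees with the sign function on $[-a:a]$, where $\operatorname{sgn}0=0$. By uniqueness $S_a$ is odd, so its degree is at most $2a-1$.

**Lemma 2.** *If $d(u,v)\ge d$, there is $z\in\mathbb Z^r$ with $\sum z_j^+=\sum z_j^-=d$ such that*
$$H_{2d-1}(u,v)\le1+|E\cap(z+E)|\le N_{t,s}(r,d).$$

*Proof.* Choose such a $z$ with each $z_j$ between $0$ and $v_j-u_j$, and put $v'=u+z$. By (1), the function
$$R=\operatorname{sgn}\Delta_{u,v'}=S_d(\Delta_{u,v'})$$
has order $2d-1$ and separates $(u+E,v'+E)$.

The function $R$ is nondecreasing in $y_j$ if $z_j>0$, nonincreasing if $z_j<0$, and independent of $y_j$ if $z_j=0$. Therefore $R(v+w)\ge R(v'+w)$ for all $w$. Lemma 1 and (2) give
$$2\,(H_{2d-1}(u,v)-1)\le\sum_{w\in E}(1+R(u+w))+\sum_{w\in E}(1-R(v'+w))=2|E\cap(z+E)|.$$
For the last inequality of the lemma, take a pair with difference $z$ whose entries all exceed $s$. ∎

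For $r\ge2d$, fix disjoint sets $I,J$ of $d$ runs each. Let $o=(t+s+1,\dots,t+s+1)$, and put
$$u_0=o+\mathbf 1_J,\qquad v_0=o+\mathbf 1_I .$$

**Lemma 3.** *If $r\ge2d$, then $N_{t,s}(r,d)=N(u_0,v_0)$.*

*Proof.* By Lemma 2, it suffices to maximize $|E\cap(z+E)|$ subject to $\sum z_j^+=\sum z_j^-=d$. Suppose that $z_i\ge2$. Then some $z_j$ is zero.

The set $E$ consists of the lattice points of a convex set that is invariant under permutations of coordinates. So on each line parallel to $e_i-e_j$, parametrized by coordinate $i$, the sets $E$ and $z+E$ cut out integer intervals. If both are nonempty, the centre of the second exceeds that of the first by $z_i/2$. Replacing $z$ by $z-e_i+e_j$ moves the second interval down by one, which cannot reduce the overlap.

Entries $z_i\le-2$ are treated in the same way. Repeating these steps leads to a permutation of $v_0-u_0$. ∎

## IV. Minimum Order of Histograms

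Our main results are the following two theorems.

**Theorem 1.** *Let $t,s\ge1$, $1\le d\le t+s$, $m=\min\{d,t,s\}$ and $L=t+s-d+1$. For every $r\ge2$,*
$$\kappa_{t,s}(r,d)\le\min\{2m-1,\ \sqrt{3L}+2\}.$$
*For all sufficiently large $r$, depending on $t,s,d$,*
$$\kappa_{t,s}(r,d)>\tfrac16\min\{m,\sqrt L\},$$
*and $\kappa_{t,s}(r,d)=2m-1$ if $L\ge32m^4$.*

**Theorem 2.** *Fix $d\ge2$ and $\tau,\sigma>0$, and let $t=\lfloor\tau r\rfloor$ and $s=\lfloor\sigma r\rfloor$. There is $c=c(d,\tau,\sigma)>0$ such that, for all sufficiently large $r$,*
$$H^{(2d-2)}_{t,s}(r,d)\ge(1+c)\,N_{t,s}(r,d),\qquad H^{(2d-1)}_{t,s}(r,d)=N_{t,s}(r,d).$$

Subsection IV-A contains the lower bounds and Subsection IV-B the upper bounds.

### A. Lower bound

We first show that two small model balls cannot be separated by a polynomial of low degree. Duality then gives an exchange like the one in Section II, which we place inside the balls of $u_0$ and $v_0$.

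For integers $B>\mu\ge1$, define two subsets of $[0:\mu]^2\times[0:B]$:
$$U=\{(i,j,g): i+g\le B\},\qquad V=\{(i,j,g): j+g\le B\}.$$
Call $(k,\mu,B)$ *hard* if no real polynomial in $i,j,g$ of total degree at most $k$ separates $(U,V)$.

**Lemma 4.** *The triple $(k,\mu,B)$ is hard in each of the following cases.*

1. *$k\ge1$, $\mu=6k-3$ and $B=\mu+8k^2$.*
2. *$\mu\ge2$, $k=2\mu-2$ and $B=\mu+4k^2\mu^2$.*

*Proof.* Suppose that $R$ is a separating polynomial of degree at most $k$. Then so is $\frac12(R(i,j,g)-R(j,i,g))$, and we may assume that $R$ is antisymmetric in $i,j$. Put
$$\varepsilon=\frac{2k^2}{B-\mu},\qquad\delta=\frac{\varepsilon}{1-\varepsilon}.$$

Fix $i>j$, and consider $f(g)=R(i,j,g)$ with the supremum norm on the real interval $[0,B-i+1]$. Markov's inequality for polynomials gives $\|f'\|\le2k^2\|f\|/(B-i+1)\le\varepsilon\|f\|$. Since $|f|\le1$ on $[0:B-i]$, we also have $\|f\|\le1+\|f'\|$. Hence $\|f'\|\le\delta$. The point $(i,j,B-i+1)$ lies in $V\setminus U$, so $f(B-i+1)\ge1$. It follows that
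$$1-\delta\,(B-i+1-g)\le R(i,j,g)\le1\qquad(i>j,\ g\in[0:B-i]). \tag{3}$$

*Case 1.* Here $\delta=1/3$. Restrict $R$ to a parabola by setting
$$\varphi(x)=R\Big(\frac{\mu+x}2,\ \frac{\mu-x}2,\ B-\frac{\mu+1}2-\frac{x^2-1}8\Big).$$
By (3), $\varphi(1)\ge2/3$. For odd $x\in[3:\mu]$, the argument $(i,j,g)$ is integral, $g\ge0$, and $i+g=B-(x-1)(x-3)/8\le B$. So this point lies in $U\cap V$, and $|\varphi(x)|\le1$.

The polynomial $\varphi$ is odd and has degree at most $2k$. Thus $\varphi(x)=x\chi(x^2)$ with $\deg\chi\le k-1$. Interpolate $\chi$ at the points $9a^2$ for $a\in\{1,3,\dots,2k-1\}$. With $b$ ranging over the same set, we get
$$|\varphi(1)|\le\sum_a\frac1{3a}\prod_{b\ne a}\frac{9b^2-1}{|9b^2-9a^2|}\le\sum_a\frac1{3a}\prod_{b\ne a}\Big|1-\frac{a^2}{b^2}\Big|^{-1}.$$
Extending the last product to all positive odd $b\neq a$ only increases it. The extended product equals $4/(\pi a)$, as one sees by differentiating $\cos(\pi x/2)=\prod_{b\text{ odd}}(1-x^2/b^2)$ at $x=a$. Therefore
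$$|\varphi(1)|\le\frac4{3\pi}\sum_{a\text{ odd}}\frac1{a^2}=\frac\pi6<\frac23,$$
which is a contradiction.

*Case 2.* Here $\delta=1/(2\mu^2-1)$. By (3) and antisymmetry,
$$|R(i,j,B-\mu)-\operatorname{sgn}(i-j)|\le\mu\delta\qquad\text{for all }i,j\in[0:\mu]. \tag{4}$$
Let $\omega(i,j)=(-1)^{i+j}\binom\mu i\binom\mu j(i-j)$. Every monomial of $(i-j)R(i,j,B-\mu)$ has degree less than $\mu$ in $i$ or in $j$. Hence $\sum_{i,j}\omega(i,j)R(i,j,B-\mu)=0$.

We next group terms by $x=i-j$ and use
$$x\binom{2\mu}{\mu+x}=\mu\left[\binom{2\mu-1}{\mu+x-1}-\binom{2\mu-1}{\mu+x}\right].$$
This gives
$$\sum_{i,j}|\omega(i,j)|=2\sum_{x\ge1}x\binom{2\mu}{\mu+x}=2\mu\binom{2\mu-1}{\mu},$$
$$\Big|\sum_{i,j}\omega(i,j)\operatorname{sgn}(i-j)\Big|=2\mu\left[\binom{2\mu-2}{\mu-1}-\binom{2\mu-2}{\mu}\right]=2\binom{2\mu-2}{\mu-1}.$$
The ratio of the second quantity to the first is $1/(2\mu-1)$. So (4) forces $1/(2\mu-1)\le\mu/(2\mu^2-1)$, which is false for $\mu\ge2$. ∎

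Duality produces multisets, whereas the channel outputs must be distinct. We distinguish repeated vectors by tags whose sum is hidden from any $k$ coordinates, as in additive secret sharing.

A *tagged vector* is a binary vector with three parts of lengths $\mu,\mu,B$, followed by $k+1$ blocks of a common length $p$. Each of these blocks contains exactly one $1$. The *type* of the vector is the triple $(i,j,g)$ of weights of its first three parts.

**Lemma 5.** *If $(k,\mu,B)$ is hard, then for some $p$ there are disjoint sets $G^+,G^-$ of tagged vectors with the following properties.*

1. *$G^+\sim_kG^-$.*
2. *All types in $G^+$ lie in $U$, and all types in $G^-$ lie in $V$.*
3. *More than half of the vectors in $G^+\cup G^-$ have type outside $U\cap V$.*

*Proof.* Separation is a finite system of rational linear inequalities in the coefficients of $R$, and this system is infeasible. By Farkas' lemma, there is a rational function $\psi$ on $U\cup V$ that is orthogonal to all polynomials of degree at most $k$ and satisfies
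$$\psi\ge0\text{ on }U\setminus V,\qquad\psi\le0\text{ on }V\setminus U,\qquad\sum_{U\triangle V}|\psi|>\sum_{U\cap V}|\psi|. \tag{5}$$

Extend $\psi$ by zero. For $\xi\in\{0,1\}^{2\mu+B}$ whose three parts have weights $(i,j,g)$, put
$$\Psi(\xi)=\psi(i,j,g)\Big/\binom\mu i\binom\mu j\binom Bg .$$
After scaling $\psi$ by a positive integer, $\Psi$ is integral. The average of a multilinear monomial over all $\xi$ with given weights is a polynomial of the same degree in $(i,j,g)$. Hence $\Psi$ is orthogonal to every function of at most $k$ coordinates.

Choose $p>\max|\Psi|$. Describe the tag blocks by the positions $a_0,\dots,a_k\in[0:p-1]$ of their ones, and define
$$G^\pm=\{(\xi,a):\ \pm\Psi(\xi)>0,\ \ (a_0+\dots+a_k)\bmod p<|\Psi(\xi)|\}.$$
Any $k$ coordinates miss some tag block. Given $\xi$ and the other $k$ tag blocks, exactly $|\Psi(\xi)|$ values of the missed block satisfy the last condition. Property 1 therefore follows from the orthogonality of $\Psi$. Each type occurs $p^k|\psi(i,j,g)|$ times, so Properties 2 and 3 follow from (5). ∎

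**Lemma 6.** *Let $t\ge s$, and let $(k,\mu,B)$ be hard, with $\mu\le m$ and $L\ge2(B+k+2)$. Take $p$ and $G^\pm$ from Lemma 5, and put*
$$t'=t-(d-s)^+-B-k-1,\qquad s'=(s-d)^+,\qquad r'=r-2d-B-(k+1)p-1 .$$
*Then $t'\ge1$. If $r'\ge1$, then for every positive integer*
$$M\le N_{t,s}(r,d)-1+\left\lfloor A_{t',s'}(r')/|G^+|\right\rfloor$$
*there are $Y\subseteq\mathcal A(u_0)$ and $Y'\subseteq\mathcal A(v_0)$ of size $M$ with $Y\sim_kY'$.*

*Proof.* Put $b=(d-s)^+$. Then $b\le d-\mu$, and $t-b=\min\{t,L-1\}\ge L/2$, so $t'\ge1$. We turn a tagged vector into an output $y$ by specifying $y-o$ as follows.

- The first two parts occupy $\mu$ fixed runs of $I$ and $\mu$ fixed runs of $J$, respectively.
- On the other runs of $I$, a fixed set of $b$ entries equals $1$ and the rest equal $0$. We do the same on $J$.
- The third part and the tag blocks occupy fixed runs outside $I\cup J$.
- The remaining $r'+1$ runs carry a *filler* $\zeta$ with $\sum\zeta_j^+=t'$ and $\sum\zeta_j^-\le s'$.

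There are at least $F=A_{t',s'}(r')$ fillers, since the last run can absorb any unused insertions. For a vector of type $(i,j,g)$,
$$P_{u_0}(y)=t-B+i+g,\qquad P_{v_0}(y)=t-B+j+g,$$
and both $Q_{u_0}(y)$ and $Q_{v_0}(y)$ are at most $d-b+s'=s$. Thus $y\in\mathcal A(u_0)$ exactly when its type is in $U$, and $y\in\mathcal A(v_0)$ exactly when its type is in $V$.

Let $X=\mathcal A(u_0)\cap\mathcal A(v_0)$. By Lemma 3, $|X|=N_{t,s}(r,d)-1$. Vectors of type $(0,0,0)$ show that $|X|\ge F$.

Choose $f=\lfloor F/|G^+|\rfloor$ fillers. Let $D^\pm$ consist of the outputs obtained from $G^\pm$ with these fillers, and put
$$Y=(X\setminus D^-)\cup D^+,\qquad Y'=(X\setminus D^+)\cup D^- .$$
By Property 2, $Y\subseteq\mathcal A(u_0)$ and $Y'\subseteq\mathcal A(v_0)$. We have $Y\setminus Y'=D^+$ and $Y'\setminus Y=D^-$, so $Y\sim_kY'$ by Property 1. With $D=D^+\cup D^-$,
$$2|Y|=|Y|+|Y'|=2|X|+|D\setminus X|-|D\cap X| .$$
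By Property 3, each filler contributes a positive amount to $|D\setminus X|-|D\cap X|$. This amount is even because $|G^+|=|G^-|$. Hence $|Y|\ge|X|+f$.

Deleting common elements of $Y$ and $Y'$ gives every size down to $|D^+|$, and $|D^+|\le F\le|X|$. For sizes up to $|X|$, take $Y=Y'\subseteq X$. ∎

*Proof of the lower bounds in Theorem 1.* The map $y\mapsto u_0+v_0-y$ exchanges $u_0$ with $v_0$ and $t$ with $s$, and it preserves $\sim_k$. So we may assume $t\ge s$.

Since $t'\ge1$, the number $A_{t',s'}(r')$ tends to infinity with $r$, while $G^+$ does not depend on $r$. Whenever Lemma 6 applies and $r$ is large, order $k$ therefore fails on some set of exactly $N_{t,s}(r,d)$ outputs. In that case $\kappa_{t,s}(r,d)>k$.

First let $k=\lfloor\frac16\min\{m,\sqrt L\}\rfloor$. If $k=0$, there is nothing to prove. Otherwise, the first triple of Lemma 4 has $\mu\le m$ and
$$2(B+k+2)=16k^2+14k-2\le36k^2\le L.$$
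Hence $\kappa_{t,s}(r,d)\ge k+1>\frac16\min\{m,\sqrt L\}$.

Next let $L\ge32m^4$. The case $m=1$ is trivial. For $m\ge2$, the second triple of Lemma 4 with $\mu=m$ has
$$B+k+2=16m^2(m-1)^2+3m\le16m^4.$$
Hence $\kappa_{t,s}(r,d)\ge2m-1$. ∎

*Proof of the lower bound in Theorem 2.* As above, assume $\tau\ge\sigma$. For large $r$, we apply Lemma 6 to the second triple of Lemma 4 with $\mu=d$. Then $|G^+|$, $t-t'$, $s-s'$ and $r-r'$ depend only on $d$. We have $N_{t,s}(r,d)\le A_{t,s}(r)+1$ and $A_{t,s}(r)\to\infty$, so it suffices to show that $A_{t,s}(r)=O(A_{t',s'}(r'))$.

Counting the vectors of $E$ by their number of positive entries gives
$$A_{t,s}(r)=\sum_i\binom ri\binom ti\binom{s+r-i}{s}.$$
Hence $A_{t,s}(r)\le(1+r/s)A_{t,s-1}(r)$. By symmetry, $A_{t,s}(r)\le(1+r/t)A_{t-1,s}(r)$.

The average of $|w_r|$ over $E$ is at most $(t+s)/r$. So at least half of $E$ has $|w_r|\le2(t+s)/r$, and
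$$A_{t,s}(r)\le2\big(1+4(t+s)/r\big)A_{t,s}(r-1).$$
All three factors are bounded, and a bounded number of applications finishes the proof. ∎

### B. Upper bound

Lemma 2 gives $H^{(2d-1)}_{t,s}(r,d)=N_{t,s}(r,d)$, which completes Theorem 2. The remaining bounds of Theorem 1 hold for each code separately.

**Lemma 7.** *Let $\mathcal C$ have minimum distance at least $d$. Then $H_k(\mathcal C)=N(\mathcal C)$ if $k=2\min\{t,s\}-1$, and also if $k$ is odd and $k\ge\sqrt{3L}$.*

*Proof.* Fix $u,v\in\mathcal C$. By Lemma 1, it suffices to separate their balls by a function of order $k$.

For the first statement, suppose that $s\le t$. The other case is the same with $P,t$ in place of $Q,s$. By (1), $\Delta_{u,v}\le-1$ on $\mathcal A(u)\setminus\mathcal A(v)$ and $\Delta_{u,v}\ge1$ on $\mathcal A(v)\setminus\mathcal A(u)$. Also, $|\Delta_{u,v}|\le s$ wherever $Q_u,Q_v\le s$.

If $s=1$, take $R=\Delta_{u,v}$. If $s\ge2$, take
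$$R=S_s(\Delta_{u,v})+\lambda\left[\binom{Q_u}{s+1}-\binom{Q_v}{s+1}\right],$$
which has order $\max\{2s-1,s+1\}=2s-1$. Where $Q_u,Q_v\le s$, this function equals $\operatorname{sgn}\Delta_{u,v}$. The bracket is at most $-1$ on the rest of $\mathcal A(u)$ and at least $1$ on the rest of $\mathcal A(v)$. So $R$ separates the balls when $\lambda$ is large.

For the second statement, let $T_k$ be the Chebyshev polynomial of odd degree $k$. It is odd, it satisfies $|T_k|\le1$ on $[-1,1]$, and $T_k(1+x)\ge1+k^2x$ for $x\ge0$. Since $k^2\ge3L$, the polynomial $h(x)=T_k(2x/L-1)$ satisfies
$$h\ge-1\text{ on }[0,\infty),\qquad h\le1\text{ on }(-\infty,L],\qquad h\le-7\text{ on }(-\infty,-1].$$
Take
$$R=\tfrac14\big[h(t-P_v)+h(s-Q_v)-h(t-P_u)-h(s-Q_u)\big].$$

The triangle inequality gives $P_v+Q_u\ge d$ and $Q_v+P_u\ge d$. So on $\mathcal A(u)$, the first two arguments of $h$ are at most $L$ and the last two are nonnegative. Each of the four signed terms is then at most $1$, and $R\le1$. On $\mathcal A(u)\setminus\mathcal A(v)$, one of the first two terms is at most $-7$, so $R\le-1$. Exchanging $u$ and $v$ gives the remaining inequalities. ∎

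The least odd integer $k\ge\sqrt{3L}$ is smaller than $\sqrt{3L}+2$. This completes the proof of Theorem 1.

## V. Reconstruction Algorithm

We describe two decoders. The first uses the minimum number of outputs, and the second uses only histograms of order one.

### A. Joint-histogram approach

Let $|Y|\ge N_{t,s}(r,d)$, and let the code have minimum distance at least $d$. For two candidates $u,v$, take $R$ from the proof of Lemma 2 or Lemma 7. The histograms of the corresponding order determine $\sum_YR$. The inequalities
$$\sum_Y(1+R)\le\sum_{\mathcal A(u)}(1+R)^+,\qquad\sum_Y(1-R)\le\sum_{\mathcal A(v)}(1-R)^+$$
cannot both hold, since their right sides add up to less than $2|Y|$. The transmitted word always satisfies its own inequality. Each comparison therefore eliminates a wrong candidate, and $|\mathcal C|-1$ comparisons suffice.

### B. Single-run approach

The following algorithm uses the same counts as [5], but it combines them across runs.

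> **Algorithm 1.** *Input:* a nonempty set $Y$ of outputs.
>
> 1. For each run $j$ and length $\ell$, compute $c_{j,\ell}=|\{y\in Y:y_j=\ell\}|$.
> 2. Return a codeword $v\in\mathcal C$ that minimizes $\sum_{j,\ell}c_{j,\ell}\,|\ell-v_j|$.

**Theorem 3.** *For every code $\mathcal C$, Algorithm 1 returns the transmitted codeword whenever $|Y|>e\,(N(\mathcal C)-1)$. Hence $H_k(\mathcal C)\le e\,N(\mathcal C)$ for all $k\ge1$.*

Fix $u,v\in\mathcal C$. For $\ell\in\mathbb Z$, put
$$W(y)=\min\{t-P_v(y),\,s-Q_v(y)\},\qquad\Gamma(\ell)=|\{y\in\mathcal A(u):W(y)\ge\ell\}| .$$
Then $\Gamma$ is nonincreasing and $\Gamma(0)=N(u,v)-1$. We first show that $\Gamma$ is log-concave.

A finite set of integer vectors is *M-convex* if it has the following exchange property. Whenever $x,x'$ belong to it and $x_i>x_i'$, there is $j$ with $x_j<x_j'$ such that $x-e_i+e_j$ and $x'+e_i-e_j$ belong to it. This class is closed under translation, negation, intersection with a box, and Minkowski sum [15].

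We use the following consequence of [14, Theorem 3.10, Corollary 3.8 and Proposition 4.4]. Let $\mathcal M_1,\mathcal M_2$ be M-convex, and let $\rho(z)$ count the representations $z=x_1+x_2$ with $x_1\in\mathcal M_1$ and $x_2\in\mathcal M_2$. Then
$$\rho(z)^2\ge\rho(z+e_i-e_j)\,\rho(z-e_i+e_j). \tag{6}$$

**Lemma 8.** *For every integer $\ell$, $\Gamma(\ell)^2\ge\Gamma(\ell-1)\Gamma(\ell+1)$.*

*Proof.* As in [16], we add a coordinate $0$ that fixes the sum of the entries. Put $\hat u=(-n,u)$, $\hat v=(-n,v)$ and $\hat y=(t-s-\sum_j y_j,\ y)$. The entries of $\hat y-\hat v$ sum to $t-s$, and their positive parts sum to
$$P_v+(t-s-P_v+Q_v)^+=t-W(y).$$

Add two further coordinates, indexed by $\alpha$ and $\beta$. For a large integer $\Lambda$, let $K$ be the Minkowski sum of the segments $[0:\Lambda](e_j-e_\alpha)$ and $[0:\Lambda](e_\beta-e_j)$ over $j\in[0:r]$. This set is M-convex.

For $a,b\le\Lambda$, the point $(w,-a,b)$ lies in $K$ exactly when $\sum w_j=a-b$ and $\sum w_j^+\le a$. Necessity is immediate. For sufficiency, use the coefficients $w_j^+$ and $w_j^-$, and add $a-\sum w_j^+$ to both coefficients at $j=0$.

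The set $\mathcal M_1=\{(\hat y,-t,s):y\in\mathcal A(u)\}$ is therefore the intersection of $(\hat u,0,0)+K$ with a box, so it is M-convex. Let $\mathcal M_2=(\hat v,0,0)+K$. For $\ell\ge\max\{t,s\}-\Lambda$, we have $W(y)\ge\ell$ exactly when $(\hat y,\ell-t,s-\ell)\in\mathcal M_2$. Thus $\Gamma(\ell)$ counts the representations of $\ell(e_\alpha-e_\beta)$ in $(-\mathcal M_1)+\mathcal M_2$. Since $\Lambda$ is arbitrary, (6) gives the result. ∎

*Proof of Theorem 3.* Suppose that $u$ is transmitted and that the score of some $v\ne u$ is at most that of $u$. We show that $|Y|\le e\,\Gamma(0)$.

By (1), $\|y-u\|_1-\|y-v\|_1=2\Delta_{u,v}(y)$, and $W\ge\Delta_{u,v}$ on $\mathcal A(u)$. Hence $\sum_YW\ge0$, and in particular $\Gamma(0)>0$. For every integer $a\ge1$,
$$|Y|\le\sum_{\mathcal A(u)}(1+W/a)^+=\frac1a\sum_{\ell\ge1-a}\Gamma(\ell). \tag{7}$$

Let $\theta=\Gamma(1)/\Gamma(0)$. If $\theta=0$, then (7) with $a=1$ gives $|Y|\le\Gamma(0)$. Otherwise, Lemma 8 gives $\Gamma(\ell)\le\Gamma(0)\theta^\ell$ for all $\ell$. If $\theta=1$, letting $\ell\to-\infty$ shows that $|Y|\le|\mathcal A(u)|\le\Gamma(0)$.

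If $0<\theta<1$, choose $a$ with $\frac{a-1}a\le\theta\le\frac a{a+1}$. The function $a\theta^{a-1}(1-\theta)$ decreases on this interval. So (7) gives
$$|Y|\le\frac{\Gamma(0)}{a\theta^{a-1}(1-\theta)}\le\Big(1+\frac1a\Big)^a\Gamma(0)<e\,\Gamma(0).\qquad∎$$

*Time Complexity.* Algorithm 1 reads the outputs once and keeps at most $r(t+s+1)$ nonzero counters. Scoring a codeword takes $O(r(t+s))$ arithmetic operations. Both decoders in this section search the whole code, and we do not claim a faster search.

## VI. Conclusion

We have determined how far the histogram method of [5] extends to block codes. With sufficiently many runs, achieving the minimum number of outputs for distance $d$ requires histograms of order $\Theta(\min\{m,\sqrt L\})$. The order is exactly $2m-1$ when $L\ge32m^4$. For fixed $d$ and linearly many errors, every smaller order loses a factor between $1+c$ and $e$.

The exact order for $L<32m^4$ remains open in general. Our proofs also give no explicit value for $c$ or for the number of runs needed. It would be interesting to find the largest possible loss as a function of the order $k$.
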